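\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A midpoint proof of the convergence of parallel and sequential hybrid methods
for asymptotically quasi $\phi$-nonexpansive mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Anh and Hieu on the strong convergence of a
parallel hybrid method for finitely many asymptotically quasi $\phi$-nonexpansive
mappings. It rests on a midpoint identity and a convexity inequality for the Lyapunov
functional. It needs no weak topology, no continuity of the duality mapping or its
inverse, and no structure theorem for fixed point sets. As a by-product, uniform
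smoothness of the space is weakened to smoothness. The same argument covers the
sequential method.
\end{abstract}

\section{Introduction}

Let $T_1,\ldots,T_N$ be self-mappings of a closed convex set $C$ in a Banach space $E$.
A hybrid method approximates a common fixed point of these mappings by projecting the
starting point onto a sequence of convex sets, each of which contains the set $F$ of all
common fixed points. In 2005, Matsushita and Takahashi \cite{MT} analysed such a method
for one relatively nonexpansive mapping. In 2008, Takahashi, Takeuchi and Kubota
\cite{TTK} introduced, in Hilbert spaces, a variant in which the sets decrease. Anh and
Chung \cite{AC} later treated $N$ mappings in parallel, keeping at each step only the
trial point farthest from the current iterate.

In 2015, Anh and Hieu \cite{AH} combined these devices in the following algorithm (the
notation is recalled in Section 2):
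\begin{equation}\label{alg}
\begin{aligned}
&x_0\in C,\quad C_0=C,\\
&y_n^i=J^{-1}\bigl(\alpha_nJx_n+(1-\alpha_n)JT_i^nx_n\bigr),\quad i=1,\ldots,N,\\
&i_n\in\arg\max_{1\le i\le N}\|y_n^i-x_n\|,\quad \bar y_n=y_n^{i_n},\\
&C_{n+1}=\{v\in C_n:\phi(v,\bar y_n)\le\phi(v,x_n)+\epsilon_n\},\\
&x_{n+1}=\Pi_{C_{n+1}}x_0,\quad n\ge0.
\end{aligned}
\end{equation}
Their main result \cite[Theorem 1]{AH} gives $x_n\to\Pi_Fx_0$ for uniformly Lipschitz,
asymptotically quasi $\phi$-nonexpansive mappings in a uniformly convex and uniformly
smooth space. Its proof imports four results:
\begin{itemize}
\item[a)] Alber's existence theorem and three-point inequality for generalized
projections \cite{Al};
\item[b)] the lemma that turns $\phi(u_n,v_n)\to0$ into $u_n-v_n\to0$ (see \cite{KaT});
\item[c)] the closedness and convexity of the fixed point sets \cite{CKW};
\item[d)] the uniform continuity of $J^{-1}$ on bounded sets.
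\end{itemize}

The shortest earlier route to theorems of this kind that we know is due to Kimura and
Takahashi \cite{KiT}, whose result was extended to asymptotically quasi
$\phi$-nonexpansive mappings by Xu, Zhang, Kang and Su \cite{XZKS}. On that route the
iterates converge because projections are continuous under Mosco convergence of sets
\cite{Ts,IKT}. This also works in some spaces that are not uniformly convex. However, it
moves part of the work into a theorem proved by weak compactness and the Kadec--Klee
property, and it still uses continuity of the duality mapping and convexity of $F$. For
relatively nonexpansive mappings, Aoyama \cite{Ao} derived the convergence of parallel
methods from general theorems on sequences of mappings.

Our purpose is to prove the theorem of Anh and Hieu without quoting any of these results.
The midpoint identity \eqref{mid} below supplies, in two short lemmas, all that is needed
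in place of a), b) and Mosco convergence. Items c) and d) are not reproved, because they
become unnecessary. The identity shows directly that the limit is the \emph{unique}
minimizer of $\phi(\cdot,x_0)$ on $F$, which removes c). The inequality that gives
$F\subset C_n$, evaluated at a second point, removes d).

The ingredients are classical, and only their arrangement is our contribution.
Lemma~\ref{L1} is a standard reformulation of uniform convexity \cite{DGZ}, and
comparisons between midpoint gaps and Bregman distances are well known \cite{BIZ}.
Lemma~\ref{L2} adapts F.~Riesz's proof of the projection theorem \cite{Ri}. Evaluating
\eqref{conv} at one of the two averaged points is a device from the analysis of
Halpern-type iterations (see, e.g., \cite{NS}). The inclusion $F\subset C_n$ and the use
of the farthest trial point are as in \cite{AH}.

Section 2 contains the definitions and the two lemmas. The main theorem is proved in
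Section 3.1, and the sequential method is treated in Section 3.2.

\section{Preliminaries}

\begin{definition}
A real Banach space $E$ is
\begin{itemize}
\item[1)] \emph{smooth} if its norm is G\^ateaux differentiable away from the origin;
\item[2)] \emph{uniformly convex} if to each $\varepsilon>0$ there corresponds
$\delta>0$ such that $\|u+v\|\le2(1-\delta)$ whenever $\|u\|,\|v\|\le1$ and
$\|u-v\|\ge\varepsilon$.
\end{itemize}
\end{definition}

From now on $E$ is smooth and uniformly convex. For each $x\in E$ there is then exactly
one $Jx\in E^*$ with $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, and $J:E\to E^*$ is a
bijection \cite{Ci}. This fact is needed to write down \eqref{alg}, and it is the only
one we quote for the main theorem. Put
\[
\phi(u,v)=\|u\|^2-2\langle u,Jv\rangle+\|v\|^2,\qquad
\Delta(u,v)=\|u\|^2+\|v\|^2-\tfrac12\|u+v\|^2 .
\]
Clearly $\phi(v,v)=0$ and
\begin{equation}\label{bd}
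(\|u\|-\|v\|)^2\le\phi(u,v)\le(\|u\|+\|v\|)^2 .
\end{equation}
If $\phi(\cdot,z)$ has exactly one minimizer on a set $K$, this point is called the
\emph{generalized projection} $\Pi_Kz$.\footnote{This is the usual definition and the one
used in the proofs of \cite{AH}. In the defining formula printed there, the arguments of
$\phi$ are interchanged.}

Since $\phi(v,J^{-1}\xi)=\|v\|^2-2\langle v,\xi\rangle+\|\xi\|^2$ is convex in
$\xi\in E^*$, we have
\begin{equation}\label{conv}
\phi\bigl(v,J^{-1}(\alpha Jx+(1-\alpha)Jz)\bigr)
\le\alpha\phi(v,x)+(1-\alpha)\phi(v,z),\qquad\alpha\in[0,1].
\end{equation}
Since $\phi(\cdot,z)$ differs from $\|\cdot\|^2$ by an affine function, we also have
\begin{equation}\label{mid}
\Delta(u,v)=\phi(u,z)+\phi(v,z)-2\phi\Bigl(\frac{u+v}2,z\Bigr)
\qquad\text{for every }z\in E.
\end{equation}

\begin{lemma}\label{L1}
If $\{u_n\}$ is bounded and either $\Delta(u_n,v_n)\to0$ or $\phi(u_n,v_n)\to0$, then
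$u_n-v_n\to0$.
\end{lemma}

\begin{proof}
The triangle inequality and \eqref{mid} with $z=v$ give
\[
\tfrac12(\|u\|-\|v\|)^2\le\Delta(u,v)\le\phi(u,v).
\]
So in both cases $\Delta(u_n,v_n)\to0$ and $\|u_n\|-\|v_n\|\to0$. If the conclusion
fails, pass to a subsequence with $\|u_n-v_n\|\ge\varepsilon>0$ and $\|u_n\|\to r$. Then
$\|v_n\|\to r$, $r>0$ and $\|u_n+v_n\|\to2r$. Dividing $u_n$ and $v_n$ by
$\max\{\|u_n\|,\|v_n\|\}$ now contradicts uniform convexity.
\end{proof}

\begin{lemma}\label{L2}
Let $z\in E$, let $\{K_n\}$ be a decreasing sequence of convex sets with nonempty
intersection $K$, and put $d_n=\inf_{K_n}\phi(\cdot,z)$. If $u_n\in K_n$ and
$\phi(u_n,z)-d_n\to0$, then $\{u_n\}$ converges strongly to a point $p$, and
\[
\phi(p,z)<\phi(v,z)\qquad\text{for all }v\in K\setminus\{p\}.
\]
\end{lemma}

\begin{proof}
The sequence $\{d_n\}$ is nondecreasing, and it is bounded because $K\ne\emptyset$. Let
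$d$ be its limit. Then $\phi(u_n,z)\to d$, so $\{u_n\}$ is bounded by \eqref{bd}. For
$v\in K_n$, the midpoint of $u_n$ and $v$ lies in $K_n$, and \eqref{mid} gives
\begin{equation}\label{key}
0\le\Delta(u_n,v)\le\phi(u_n,z)+\phi(v,z)-2d_n .
\end{equation}
Take $v=u_{m(n)}$, with arbitrary indices $m(n)\ge n$. The right side tends to $0$, so
$u_n-u_{m(n)}\to0$ by Lemma~\ref{L1}. Thus $\{u_n\}$ is a Cauchy sequence, and its limit
$p$ satisfies $\phi(p,z)=d$. Now take any $v\in K$ with $\phi(v,z)\le d$. Then
\eqref{key} gives $\Delta(u_n,v)\to0$, so $v=p$, again by Lemma~\ref{L1}.
\end{proof}

Applied with $K_n\equiv K$ and a minimizing sequence, Lemma~\ref{L2} shows that $\Pi_Kz$
exists for every nonempty closed convex set $K$.

\begin{definition}
A mapping $T:C\to C$ with fixed point set $F(T)$ is
\begin{itemize}
\item[i)] \emph{asymptotically quasi $\phi$-nonexpansive} with constants $k_n\ge1$,
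$k_n\to1$, if $F(T)\neq\emptyset$ and $\phi(u,T^nx)\le k_n\phi(u,x)$ for all
$u\in F(T)$, $x\in C$ and $n\ge0$ (the case $n=0$ is trivial);
\item[ii)] \emph{uniformly $L$-Lipschitz} if $\|T^nx-T^ny\|\le L\|x-y\|$ for all
$x,y\in C$ and $n\ge1$.
\end{itemize}
\end{definition}

\section{Main results}

\subsection{Parallel hybrid methods}

The following is \cite[Theorem 1]{AH}, with smoothness in place of uniform smoothness.

\begin{theorem}\label{T1}
Let $C$ be a nonempty closed convex set in a smooth and uniformly convex real Banach
space $E$. For $i=1,\ldots,N$, let $T_i:C\to C$ be uniformly $L_i$-Lipschitz and
asymptotically quasi $\phi$-nonexpansive with constants $k_n$. Assume that
$F=\bigcap_{i=1}^NF(T_i)$ is nonempty and that $\|u\|\le\omega$ for all $u\in F$. Let
$\alpha_n\in[0,1]$, $\alpha_n\to0$, and $\epsilon_n=(k_n-1)(\omega+\|x_n\|)^2$. Then
algorithm \eqref{alg} is well defined, $\Pi_Fx_0$ exists, and $x_n\to\Pi_Fx_0$ strongly.
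\end{theorem}

\begin{proof}
Write $z_n^i=T_i^nx_n$. There are three steps.

\smallskip\noindent
\textit{Step 1. Each $C_n$ is closed and convex and contains $F$.}

Suppose that this holds for $C_n$, so that $x_n=\Pi_{C_n}x_0$ is defined. The function
$\phi(\cdot,\bar y_n)-\phi(\cdot,x_n)$ is continuous and affine, so $C_{n+1}$ is closed
and convex. For $u\in F$ and every $i$, \eqref{bd} gives
\begin{equation}\label{quasi}
\phi(u,z_n^i)\le k_n\phi(u,x_n)\le\phi(u,x_n)+\epsilon_n .
\end{equation}
By \eqref{conv} with $v=u$, the same upper bound holds for $\phi(u,\bar y_n)$. Hence
$u\in C_{n+1}$.

\smallskip\noindent
\textit{Step 2. The sequence $\{x_n\}$ converges.}

By Lemma~\ref{L2} with $K_n=C_n$, we have $x_n\to p\in C$, and
$\phi(p,x_0)<\phi(u,x_0)$ for all $u\in F\setminus\{p\}$. It therefore only remains to
show that $p\in F$.

\smallskip\noindent
\textit{Step 3. The limit $p$ belongs to $F$.}

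Since $\{x_n\}$ converges, $\epsilon_n\to0$ and
\begin{equation}\label{succ}
\phi(x_{n+1},x_n)=\|x_{n+1}\|^2-\|x_n\|^2+2\langle x_n-x_{n+1},Jx_n\rangle\to0 .
\end{equation}
As $x_{n+1}\in C_{n+1}$, it follows that $\phi(x_{n+1},\bar y_n)\to0$, so
$\bar y_n\to p$ by Lemma~\ref{L1}. Fix $i$. From
$\|y_n^i-x_n\|\le\|\bar y_n-x_n\|$ we get $y_n^i\to p$. The sequence $\{z_n^i\}$ is
bounded by \eqref{quasi} and \eqref{bd}, so \eqref{conv} with $v=z_n^i$ gives
\[
\phi(z_n^i,y_n^i)\le\alpha_n\phi(z_n^i,x_n)\to0 .
\]
Hence $z_n^i\to p$ by Lemma~\ref{L1}. Finally,
$\|T_i^np-z_n^i\|\le L_i\|p-x_n\|\to0$. Thus $T_i^np\to p$, and the continuity of $T_i$
yields $T_ip=\lim_nT_i^{n+1}p=p$.
\end{proof}

\begin{remark}
Theorem 2 of \cite{AH} uses $\alpha_nJx_0$ instead of $\alpha_nJx_n$ in $y_n^i$, and
$\alpha_n\phi(v,x_0)+(1-\alpha_n)\phi(v,x_n)$ instead of $\phi(v,x_n)$ in $C_{n+1}$. The
same proof applies. The new constraint is still affine, and it holds on $F$ by
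\eqref{conv} and \eqref{quasi}. In Step 3, the bound for $\phi(x_{n+1},\bar y_n)$ gains
the term $\alpha_n\phi(x_{n+1},x_0)\to0$, and the last display becomes
$\phi(z_n^i,y_n^i)\le\alpha_n\phi(z_n^i,x_0)\to0$.
\end{remark}

\begin{remark}
Theorems 3 and 4 of \cite{AH} concern these two algorithms with $T_i$ in place of
$T_i^n$ and $\epsilon_n=0$. There $F\ne\emptyset$, each $T_i$ has closed graph, and
$\phi(u,T_ix)\le\phi(u,x)$ for $u\in F(T_i)$, $x\in C$. With $z_n^i=T_ix_n$ and $k_n=1$,
estimate \eqref{quasi} holds even if $F$ is unbounded. The proof runs unchanged up to
$z_n^i\to p$, and then the closed graph gives $T_ip=p$.
\end{remark}

\subsection{Sequential hybrid methods}

The same argument proves \cite[Theorem 5]{AH}. Because we pass to the orbit of the limit
point, the auxiliary lemma used there to obtain $x_n-T_ix_n\to0$ is not needed.

\begin{theorem}\label{T2}
Let $E$, $C$, $T_i$, $k_n$, $F$, $\omega$ and $\alpha_n$ be as in Theorem~\ref{T1}. For
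$n\ge1$ write $n=(m_n-1)N+j_n$ with $1\le j_n\le N$, and put
$\epsilon_n=(k_{m_n}-1)(\omega+\|x_n\|)^2$. Then the algorithm
\begin{align*}
&x_1\in C,\quad Q_0=C,\\
&y_n=J^{-1}\bigl(\alpha_nJx_1+(1-\alpha_n)JT_{j_n}^{m_n}x_n\bigr),\\
&C_n=\{v\in C:\phi(v,y_n)\le\alpha_n\phi(v,x_1)+(1-\alpha_n)\phi(v,x_n)+\epsilon_n\},\\
&Q_n=\{v\in Q_{n-1}:\langle x_n-v,Jx_1-Jx_n\rangle\ge0\},\\
&x_{n+1}=\Pi_{C_n\cap Q_n}x_1,\quad n\ge1,
\end{align*}
in which one may also take $C_1=C$, is well defined, and $x_n\to\Pi_Fx_1$ strongly.
\end{theorem}

\begin{proof}
Write $z_n=T_{j_n}^{m_n}x_n$.

\smallskip\noindent
\textit{Step 1.} Whenever $x_n$ is defined, the sets $C_n$ and $Q_n$ are closed and
convex. As in \eqref{quasi}, $\phi(u,z_n)\le\phi(u,x_n)+\epsilon_n$ for $u\in F$, so
$F\subset C_n$ by \eqref{conv}. In a smooth space, $2J$ is the G\^ateaux derivative of
$\|\cdot\|^2$ \cite{Ci}. Hence a point $w$ of a convex set $K$ minimizes the convex
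function $\phi(\cdot,x_1)$ on $K$ exactly when $\langle w-v,Jx_1-Jw\rangle\ge0$ for all
$v\in K$. For $w=x_{n+1}$, this gives first $C_n\cap Q_n\subset Q_{n+1}$ and then
$x_{n+1}=\Pi_{Q_{n+1}}x_1$. By induction from $Q_1=C$, all iterates are defined,
$F\subset Q_n$ and $x_n=\Pi_{Q_n}x_1$.

\smallskip\noindent
\textit{Step 2.} By Lemma~\ref{L2} with $K_n=Q_n$, we have $x_n\to p\in C$, and it again
suffices to show that $p\in F$.

\smallskip\noindent
\textit{Step 3.} From $x_{n+1}\in C_n$, \eqref{succ} and $\alpha_n,\epsilon_n\to0$ we get
$\phi(x_{n+1},y_n)\to0$. The sequence $\{z_n\}$ is bounded as before, so
$\phi(z_n,y_n)\le\alpha_n\phi(z_n,x_1)\to0$ by \eqref{conv}. Lemma~\ref{L1} gives
$y_n\to p$ and then $z_n\to p$. Fix $i$ and let $n=(m-1)N+i$ with $m\to\infty$. Then
$\|T_i^mp-z_n\|\le L_i\|p-x_n\|\to0$. Hence $T_i^mp\to p$, and so $T_ip=p$.
\end{proof}

\end{document}
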